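# Doubly Exponentially Small Idle Time for the Tiled Cholesky Factorization with Unequal Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tiled Cholesky factorization of an $n$-by-$n$ matrix on $p\ge2$ identical processing units, without communication costs and with flop-based task weights. For $t$-by-$t$ equal tiles, the ALAP argument of Quach and Langou shows that the makespan exceeds the perfectly balanced time by a fraction $\Omega(p^{3/2}/t^3)$ when $t\ge\sqrt p$. We determine how far this can be improved when the task graph is kept and the tile rows may have different sizes. For $\varepsilon\le1/4$ and $n$ at least a constant times $\sqrt p\,\varepsilon^{-1/3}$, we prove that
$$\Theta\big(\sqrt p\,\log\log(1/\varepsilon)\big)$$
tile rows are necessary and sufficient to come within a factor $1+\varepsilon$ of the balanced time. Equal tiles need $\Omega(\sqrt p\,\varepsilon^{-1/3})$. The lower bound holds for all tile sizes and all schedules, including preemptive ones. The upper bound is an explicit non-preemptive schedule. As a consequence, if $p$ is fixed and every task carries a fixed positive overhead, the best tiling loses $\Theta((\log\log n)^3)$ time, whereas equal tiles lose $\Omega(n^{3/2})$. The construction uses the exact weights of the model and has large constants.

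## I. Introduction

A tiled factorization has to settle on a granularity. Large tiles leave processing units idle at both ends of the execution, and small tiles create many tasks. The tiled Cholesky factorization is the standard example on which this trade-off is examined, and it is the subject of this paper.

Quach and Langou [1] quantified the first effect. They consider $t$-by-$t$ equal tiles, $p$ identical processing units, no communication costs and flop-based weights. Taking the factorization of one tile as the time unit, they prove that every schedule takes time at least
$$\max\Big(\frac{t^3}{p},\ \frac{t^3}{p}-3\frac{t^2}{p}+6\sqrt{2p}-7,\ 9t-10\Big).$$
The term $6\sqrt{2p}$ arises because too few tasks remain near the end of the execution. It does not decrease with $t$, so relative to $t^3/p$ it decays only like $t^{-3}$. Beaumont, Langou, Quach and Shilova [2] extended the analysis to other kernel costs and found an ALAP (As Late As Possible) schedule to be very close to their bound. Earlier bounds appear in the thesis of Bouwmeester [3]. These bounds all concern equal tiles.

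We keep the machine model, the kernels and the dependencies of [1], and we let the tile rows have different sizes. Both the bound and its order of magnitude then change. The smallest relative loss decays doubly exponentially in $t/\sqrt p$, until it reaches the order of the loss of $1$-by-$1$ tiles. In particular, $O(\sqrt p\log\log n)$ tile rows match, up to a constant factor, the idle time achievable with $n$ tile rows. We also prove that no choice of sizes and no schedule gives a faster decay, up to the constant in the upper exponent.

Varying the granularity is an established practice. Wu et al. [4] use two levels of tasks on hybrid machines. Rey, Igual and Prieto-Matías [5] search for recursive partitions by simulation, and observe that finer tasks fill the gaps at both ends of the Cholesky factorization. These studies are experimental, and they subdivide individual tasks. We only move the grid lines. To our knowledge, no tight bound was known for this problem.

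For independent tasks, chunks of decreasing size go back to guided self-scheduling [6], and Bast [7] gives upper and lower bounds on the resulting trade-off. There the difficulty is that durations are uncertain. Here the durations are known, and the difficulty comes from the dependencies.

We borrow three ideas. Counting the work that fits in a final time window is the method of [1]. Overlapping a panel with postponed updates is the familiar lookahead technique (see, e.g., [8]). Exact packing of items whose sizes divide one another is classical [9].

Section II defines the model and treats equal and monotone tile sizes. Section III constructs the tiling and its schedule. Section IV proves the lower bound. Section V combines the two and treats a fixed overhead per task.

## II. Context, Definitions, Assumptions

A *tiling* is a sequence of positive integers $n_1,\dots,n_t$ with sum $n$. We call $n_i$ the *size of index* $i$. For $i\ge j$, tile $(i,j)$ has dimensions $n_i$-by-$n_j$. There is one task $X_{i,j,k}$ for each $1\le k\le j\le i\le t$, and it writes tile $(i,j)$. Its *volume* is $n_in_jn_k$. Its *weight* is $\mu$ times its volume, where $\mu\in\{1,3,6\}$ is the number of distinct orderings of $(i,j,k)$.

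As in [1], these weights are the leading terms of the flop counts, and we use them for all tile sizes. Our time unit is one third of a flop.

**Table I. Tasks and weights**

| Kernel | Task | Weight |
|---|---|---|
| POTRF | $C_k=X_{k,k,k}$ | $n_k^3$ |
| TRSM | $T_{i,k}=X_{i,k,k}$, $i>k$ | $3n_in_k^2$ |
| SYRK | $S_{i,k}=X_{i,i,k}$, $i>k$ | $3n_i^2n_k$ |
| GEMM | $G_{i,j,k}=X_{i,j,k}$, $i>j>k$ | $6n_in_jn_k$ |

The predecessors of $X_{i,j,k}$ are
$$X_{i,j,k-1}\ \ (\text{if }k>1),\qquad X_{i,k,k},\qquad X_{j,k,k},$$
the task itself being omitted from this list. This is the graph of [1]. We use the following properties.

- The tasks of one tile form a path. The only successor of a GEMM is the next task of its tile.
- Along an edge, the third index increases by $0$ or $1$. A path contains at most three tasks with a given third index.
- Task $C_1$ precedes all other tasks, and $C_t$ follows all other tasks.
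- The total weight is $n^3$ for every tiling, by the multinomial theorem.

There are $p\ge2$ identical processing units and no communication costs. A task runs on one unit at a time, and without interruption unless stated otherwise. For a schedule of makespan $M$, we define
$$\text{excess}=M-\frac{n^3}{p},\qquad \text{loss}=\frac{pM-n^3}{n^3}.$$
The loss is the total idle time divided by the total work.

We use Graham's bound [10]: a list schedule executes a task graph of total weight $W$ in time at most $W/p$ plus the weight of a heaviest path. We write $\log$ for the logarithm in base 2. Implied constants are absolute unless stated otherwise.

The next claim gives our points of comparison. Its first part is a simple form of the argument of [1].

**Claim 1.**

(a) With $t\ge\sqrt p$ equal tiles per side, the excess is at least $\frac16\sqrt p\,(n/t)^3$.

(b) If $n\ge\sqrt p$, the excess is at least $\frac16\sqrt p$ for every tiling.

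(c) If $n_1,\dots,n_t$ is monotone, the excess is at least $\frac12(n/t)^3$.

*Proof.* (a) Take $(n/t)^3$ as the time unit, and let $m=\lfloor\sqrt{p/2}\rfloor\ge1$. A task with third index $k$ is followed by a path of at least $t-k$ tasks. Thus only tasks with $k>t-m$ run during the last $m$ time units, and their total weight is $m^3$. The idle time is at least $pm-m^3\ge pm/2$. The excess is therefore at least $m/2\ge\sqrt p/6$.

(b) Each task of a tiling is a union of tasks of the tiling with $t=n$, with the same total weight. Executing these small tasks consecutively, in a topological order, turns any schedule into a valid schedule for $t=n$. Now apply (a).

(c) One of $C_1$ and $C_t$ has weight at least $(n/t)^3$, and it runs alone. ∎

## III. The Graded Schedule

In this section we construct a tiling with few tile rows and excess $O(\sqrt p)$.

The idea is the following. Normalize the largest tiles to size 1, and suppose that the factorization has reached tiles of size $\delta$. The tasks on the critical path now have weight about $\delta^3$. Consider a later tile of size $\delta'$ whose updates by the largest columns have been postponed. These updates have weight about $\delta'^2$, so they can fill the idle time even if $\delta'$ is a power of $\delta$ with exponent larger than 1. About $\sqrt p$ indices provide $p$ such tiles. Each further group of about $\sqrt p$ indices therefore multiplies $\log(1/\delta)$ by a constant. A similar progression works at the start of the execution.

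The main difficulty is that later tasks are far too small to correct an imbalance left by earlier ones. Large tasks must be balanced exactly, for every value of $p$.

Fix a multiple $\kappa$ of 96 with $\kappa\ge4\cdot10^8$, and set
$$U=\lceil\log\sqrt p\,\rceil,\qquad r=6\lceil p^{1/3}\rceil,\qquad g=6\lceil\sqrt{\kappa p}\,\rceil .$$
Then $g=O(\sqrt p)$ and
$$r(2U+1)+6(\sqrt p+U)\le g. \tag{1}$$
If $n<24g$, we take $t=n$, and a list schedule has excess at most $18n=O(\sqrt p)$. From now on $n\ge24g$, and $Y\ge2$ is the integer with
$$6g\,2^Y\le n<12g\,2^Y .$$

### The tiling

The indices are divided into consecutive *levels* $0,1,\dots,L$. Level $c$ has an exponent $y_c$. The exponents first rise according to
$$y_0=0,\qquad y_{c+1}=\min\big(2y_c+1,\ \lceil (Y+y_c)/2\rceil\big), \tag{2}$$
until they reach $y_B=Y$. They then fall. For $c\ge B$ we set $y_c=Y-z_c$, where
$$z_B=0,\qquad z_{B+1}=1,\qquad z_{c+1}=\min\big(Y,\ z_c+\lfloor z_{c-1}/2\rfloor+1\big). \tag{3}$$
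We stop at the first $L$ with $y_{L-1}=y_L=0$. Note that $y_1=1$, $y_{B+2}=Y-2$, $B\ge 2$ and $L\ge B+3$.

Each step of (2) doubles $y_c+1$ or at least halves $Y-y_c$. In (3) we have $z_{c+1}\ge\min(Y,\frac32z_{c-1})$. Hence $L=O(\log Y)$. The exponents increase strictly and then decrease strictly, apart from the final repetition, so
$$\sum_c2^{y_c}\le3\cdot2^Y .$$

Each level contains $g$ *reserved* indices. Its other indices are *ordinary*. The order inside a level is arbitrary. There are two kinds of level.

- Level $c$ is *short* if $y_c\le2U$. It has $r$ ordinary indices of each size $1,2,4,\dots,2^{y_c}$, and its reserved indices have size $2^{y_c}$. Its *unit* is $\beta_c=1$.
- Level $c$ is *full* otherwise. It consists of the pattern below, with every size multiplied by the unit $\beta_c=2^{y_c-U}$.

The pattern has $r$ ordinary indices of each size $1,2,4,\dots,2^U$, and $g$ reserved indices of size $2^U$. We complete its sum to a multiple of $6p$ as follows. The missing amount is $6d$ with $0\le d<p$. Write $d$ as a sum of at most $\sqrt p$ terms $2^U$ and at most $U$ smaller powers of two. For each term, add six ordinary indices of that size. Let $A$ be the resulting sum.

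By (1), every level has at most $2g$ indices so far, and $g2^U\le A\le2g2^U$. The sizes add up to a multiple of 6 that is at most $6g2^Y\le n$. The deficit is less than $12g2^Y$, and we remove it in three steps.

1. Add $n\bmod6$ ordinary indices of size 1 to level 0.
2. If level $B$ is full, increase $\beta_B$ by the integer part of the deficit divided by $A$. The increase is less than $12\cdot2^{Y-U}$, and the deficit becomes less than $A$.
3. Let $a$ be the last short level among $0,\dots,B$. Either $a=B$, or $y_a\ge U$ by (2). In both cases the deficit is a multiple of 6 smaller than $12g2^{y_a}$. Fill it with groups of six ordinary indices in level $a$, using the size $2^{y_a}$ as often as possible and then a binary expansion. This adds at most $12g+12U\le13g$ indices.

The sizes now add up to $n$, and the following properties hold.

**(P1)** Each level has at most $16g$ indices. Hence $t=O(\sqrt p\log Y)$.

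**(P2)** The sizes in level $c$ are $\beta_c,2\beta_c,4\beta_c,\dots,H_c$. Each of them is taken by at least $r$ ordinary indices, and the reserved indices have size $H_c$. For $c\ne B$, $\beta_c$ is a power of two and $H_c=2^{y_c}$. For level $B$, we have $2^Y\le H_B<13\cdot2^Y$.

**(P3)** In each level other than 0, the number of indices of each size is a multiple of 6. In a full level $c$, the sum of the sizes is a multiple of $6p\beta_c$.

For each level $c$, choose a set $R_c$ of $\kappa p$ off-diagonal tiles whose two indices are reserved indices of level $c$. This is possible because $g(g-1)/2\ge\kappa p$. All tiles of $R_c$ have the same dimensions.

### The stages

For $a\ge b\ge c$, the *block* $[a,b,c]$ is the set of tasks $X_{i,j,k}$ with $i,j,k$ in levels $a,b,c$ respectively. A block is *short* if its three levels are short. Define
$$E_0=\bigcup_a\,[a,0,0],\qquad E_c=\bigcup_{a\ge b\ge c}[a,b,c-1]\ \cup\ \bigcup_{a\ge c}[a,c,c]\quad(1\le c\le L).$$
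These sets partition the tasks. Every predecessor of a task of $E_c$ lies in $E_{c-1}$ or in $E_c$.

The schedule is a sequence of stages, each of which starts when the previous one has ended. The *opening* stage executes $[0,0,0]\cup[1,0,0]$. It is followed by the stages $\mathrm I_1,\dots,\mathrm I_B$ and then $\mathrm{II}_1,\dots,\mathrm{II}_{L-1}$ of Table II. The *closing* stage executes $E_L$.

Each stage of Table II has a *carrier* and a *payload*. The carrier consists of the GEMMs $G_{i,j,k}$ on the listed tiles, with $k$ in the listed levels. The payload consists of the listed blocks, minus every task that belongs to the carrier of any stage. Every task thus belongs to exactly one stage. The last column is used in Claim 2.

**Table II. The intermediate stages**

| Stage | Payload blocks | Carrier tiles | Levels of $k$ | $\eta$ |
|---|---|---|---|---|
| $\mathrm I_a$, $1\le a<B$ | $[a+1,0,0]$ | $R_a$ | $0$ | $2y_a$ |
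| $\mathrm I_B$ | $[a,0,0]$ for all $a>B$ | $R_B$ | $0$ | $2Y$ |
| $\mathrm{II}_c$, $1\le c\le B$ | $E_c$ | $R_{B+2}$ | $c-1$ | $2Y-4+y_{c-1}$ |
| $\mathrm{II}_c$, $B<c<L$ | $E_c$ | $R_{c+1}$ | $B,\dots,c-1$ | $Y+2y_{c+1}$ |

**Claim 2.** The stages have the following properties.

(a) Every predecessor of a carrier task lies in an earlier stage, or on the same tile in the same carrier. Every predecessor of any other task lies in an earlier stage, or in the same stage and outside its carrier.

(b) In each stage of Table II, every carrier tile receives at least $g$ carrier tasks of volume at least $2^\eta$. Every payload task has volume at most $13^3\,2^{\eta+5}$.

*Proof.* (a) If carriers are ignored, the order of the blocks respects the dependencies. Carriers contain only GEMMs, so it remains to check their TRSM predecessors and the order of the tasks on carrier tiles.

The carrier of $\mathrm I_a$ needs TRSMs from $[a,0,0]$, which the preceding stage executes. The carrier of $\mathrm{II}_c$ needs TRSMs from $E_0\cup\dots\cup E_{c-1}$, all executed before $\mathrm{II}_c$.

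The carrier tiles are processed as follows.

- On a tile of $R_a$ with $1\le a\le B$, the tasks with $k$ in level 0 are in the carrier of $\mathrm I_a$. The other tasks are in payloads of later stages.
- On a tile of $R_{B+2}$, the tasks with $k$ in level $c-1$ are in the carrier of $\mathrm{II}_c$, for $1\le c\le B+1$. The other tasks are in the payload of $\mathrm{II}_{B+2}$.
- On a tile of $R_{c+1}$ with $c\ge B+2$, the tasks with $k$ in levels below $B$ are in the payloads of $\mathrm{II}_1,\dots,\mathrm{II}_B$. Those with $k$ in levels $B,\dots,c-1$ are in the carrier of $\mathrm{II}_c$. The other tasks are in the payload of the next stage, or in the closing stage.

In each case the order of the tile is respected, and no stage has both carrier and payload tasks on the tile.

(b) For the carrier, let $k$ range over the reserved indices of the first listed level. For the payload, (P2) bounds the volumes in $[a,b,c]$ by $13^3\,2^{y_a+y_b+y_c}$. We bound this exponent in each stage.

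- In $\mathrm I_a$ it is at most $2y_a+1$, by (2).
- In $\mathrm{II}_c$ with $c\le B$, it is at most $\max(2Y+y_{c-1},\,Y+2y_c)\le2Y+y_{c-1}+1=\eta+5$, by (2).
- In $\mathrm{II}_c$ with $c>B$, it is at most $2y_c+y_{c-1}=3Y-2z_c-z_{c-1}\le3Y-2z_{c+1}+2=\eta+2$, by (3). ∎

### Balancing a payload

The *layer* of a payload task is the number of tasks on a longest path inside the payload that ends at it. Tasks of the same layer are independent. In a payload, the third index ranges over at most two levels. By (P1), there are therefore at most $96g$ layers.

**Claim 3.** Let $v$ be the largest volume in a payload. Its tasks can be assigned to the $p$ processing units so that:

(a) for every $d$, the loads coming from layers $1,\dots,d$ differ by at most $336v$;

(b) the total loads differ by at most 24, and they are equal if none of the payload blocks is short.

*Proof.* Put $\theta=\beta_B$. Suppose that $f$ of the three indices of a task, counted with multiplicity, lie in level $B$. Its volume is then $\theta^f2^h$ for an integer $h\ge0$, and we call $(f,h)$ its *class*. A *bundle* is a set of tasks of one class consisting of six POTRFs, or two tasks with $\mu=3$, or one GEMM. Its weight is $6\theta^f2^h$.

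*Every payload block splits into bundles.* The block $[0,0,0]$ belongs to no payload, and removing carrier tasks affects only GEMMs. In $[a,a,c]$ and $[a,c,c]$ with $a>c$, the tasks with $\mu=3$ are indexed by an arbitrary pair of indices from levels $a$ and $c$. By (P3), their number in each class is even. In $[a,a,a]$ with $a\ge1$, they are indexed by the ordered pairs of distinct indices of level $a$. For prescribed sizes, their number has the form $mm'$ or $m(m-1)$ with $m$ even. Finally, the number of POTRFs of each class is a multiple of 6.

*A divisibility property.* Fix $f$. For a set of bundles, let $N_h$ be the number of bundles of class $(f,h)$, and put
$$u_h=\sum_{h'\ge h}2^{h'-h}N_{h'},\qquad\text{so that}\quad u_h=N_h+2u_{h+1}.$$
We show that the payload satisfies
$$\text{for every }h\ge0,\qquad N_h\ge3p\quad\text{or}\quad p\mid u_{h+1}. \tag{4}$$
Property (4) is preserved by disjoint unions. Indeed, if $N_h<3p$ in the union, then the same holds in each part. It is therefore enough to consider one block $[a,b,c]$ with its carrier tasks removed.

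The volumes in this block are $\theta^f2^h$ for $h$ in an interval $[h_0,h_1]$, where $\theta^f2^{h_0}=\beta_a\beta_b\beta_c$. For each $h$ in this interval, (P2) provides at least
$$r(r-1)(r-2)/6\ge(r/3)^3\ge8p$$
GEMMs of class $(f,h)$ with three ordinary indices. None of them is in a carrier. For $h>h_1$ we have $u_{h+1}=0$. If the block is short, then $h_0=0$ and (4) follows.

Suppose that the block is not short. Its total weight, before the removal, is $1$, $3$ or $6$ times the product of the sums of the sizes in levels $a$, $b$ and $c$. By (P3), this is a multiple of $6p\beta_a\beta_b\beta_c$. Carrier tasks are removed in groups of $\kappa p$ GEMMs of one class, which preserves this divisibility. Hence $p$ divides $u_{h_0}$, and so it divides $u_h$ for all $h\le h_0$.

This proves (4). It also shows that $p\mid u_0$ for the payload, unless a short block contributes to this value of $f$. In that exceptional case $\theta^f=1$.

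*Quotas.* Number the processing units $q=0,\dots,p-1$, and let $\varphi_q(u)=\lfloor(u+q)/p\rfloor$. For an integer $u$ we have $\sum_q\varphi_q(u)=u$ and $|\varphi_q(u)-u/p|<1$. Unit $q$ will receive
$$m_{q,h}=\varphi_q(u_h)-2\varphi_q(u_{h+1})$$
bundles of class $(f,h)$. These quotas add up to $N_h$, and $|m_{q,h}-N_h/p|<3$. They are nonnegative by (4): this is clear if $N_h\ge3p$, and $m_{q,h}=\varphi_q(N_h)$ if $p\mid u_{h+1}$.

The sum over $h$ telescopes, so unit $q$ receives the total weight $6\theta^f\varphi_q(u_0)$ from this value of $f$. This is independent of $q$ when $p\mid u_0$. Otherwise it varies by at most 6. There are four values of $f$, and (b) follows.

*Dealing the bundles.* List the payload layer by layer. Within each class, form bundles from consecutive tasks with the same $\mu$, and order the bundles by their last task. Deal them cyclically to the processing units, skipping those that have reached their quota.

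Quotas differ by at most 5. Hence, in any prefix of the list, the numbers of complete bundles of one class on two units differ by at most 5. The prefix also meets at most two incomplete bundles of that class. The class therefore contributes at most $7\cdot6\theta^f2^h$ to a difference of loads. Summing over $h$ gives at most $84v$, and summing over $f$ gives (a). ∎

### Executing a stage

**Claim 4.** A stage of Table II with total weight $W$ can be executed in time at most $W/p+24$. It can be executed in time exactly $W/p$ if none of its payload blocks is short.

*Proof.* Give $\kappa$ carrier tiles to each processing unit. List the carrier tasks of a unit tile by tile, in increasing order of $k$. All units obtain the same sequence of weights.

By Claim 2(b), this sequence contains at least $\kappa g$ tasks of weight at least $6\cdot2^\eta$. Cut it, in the same way on all units, into $96g$ consecutive pieces that each contain at least $\kappa/96$ of these tasks. The weight $W_d$ of piece $d$ satisfies
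$$W_d\ge\frac{\kappa}{16}\,2^\eta\ge336\cdot13^3\,2^{\eta+5}\ge336v .$$

Assign the payload as in Claim 3. Each unit executes, without pause, its tasks of layer 1, then piece 1, then its tasks of layer 2, then piece 2, and so on. Some layers may be empty.

Let $\lambda_q(d)$ be the load of unit $q$ from layers $1,\dots,d$. Unit $q$ finishes layer $d$ at time
$$\lambda_q(d)+W_1+\dots+W_{d-1}.$$
Any unit $q'$ starts layer $d+1$ at time
$$\lambda_{q'}(d)+W_1+\dots+W_d .$$
By Claim 3(a), the second time is no earlier than the first. All dependencies inside the payload are thus respected, and Claim 2(a) covers the others. Claim 3(b) gives the duration. ∎

We execute the opening and closing stages by list schedules. Their tasks have volume at most 2, and their paths have $O(g)$ tasks. By Graham's bound, these two stages contribute $O(\sqrt p)$ to the excess.

There are at most $4U+3$ short levels. A stage of Table II can have a short payload block only if it is $\mathrm I_B$, or $\mathrm I_a$ with level $a+1$ short, or $\mathrm{II}_c$ with level $c-1$ or $c$ short. By Claim 4, these stages contribute $O(U)=O(\sqrt p)$ in total, and the others contribute nothing. Together with (P1) and $Y\le\log(n/\sqrt p)$, this proves the following.

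**Theorem 1 (Upper bound).** For all $n\ge1$ and $p\ge2$, there is a tiling with
$$t=O\big(\sqrt p\,\log\log(4+n/\sqrt p)\big)$$
that admits a non-preemptive schedule of makespan $n^3/p+O(\sqrt p)$.

By Claim 1(b), the additive term has the best possible order when $n\ge\sqrt p$.

## IV. Lower Bounds

We now consider an arbitrary tiling and an arbitrary schedule. In this section the sizes may be real numbers, and tasks may be preempted.

As in [1], we ask which tasks can run during the last $K$ time units. With equal tiles, one value of $K$ is enough. Here the tiling may be adapted to any given $K$, so we use all values of $K$ together. Each of them requires many pairs of indices with suitable sizes, and one index can contribute only to a limited range.

Rescale so that $n=1$. Let $M$ be the makespan and $\varepsilon$ the loss, so that the total idle time is $\varepsilon$. We have $\varepsilon>0$, since $C_1$ runs alone, and we may assume $\varepsilon<1$. Put
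$$\tau=\frac t{\sqrt p},\qquad \omega=\frac{16t}{p},\qquad D=\ln(256\tau^2),\qquad \Lambda=\ln\frac1\varepsilon .$$
At most $t^2$ tasks run at once, so $1/t^2\le M<2/p$. Hence $\tau^2>1/2$ and $D>0$.

Call an index $i$ *large* if $n_i>\omega$. There are fewer than $p/(16t)$ large indices. For every other index, define
$$x_i=\ln(\omega/n_i)\ge0 .$$

**Claim 5.** Let $D\le s\le\Lambda$. There are at least $3p/16$ tiles $(i,j)$, with neither index large, each of which satisfies one of the following conditions.

(i) With $x=\max(x_i,x_j)$ and $x'=\min(x_i,x_j)$, we have $x+x'-D\le s\le x+2x'$.

(ii) We have $s/3\le x_i\le s+D$.

Moreover, at most one of these tiles in each row fails (i).

*Proof.* Let $K=\omega^2e^{-s}=256\tau^2e^{-s}/p$, and call $[M-K,M]$ the *window*. Since $s\ge D$, we have $K\le1/p\le M$. Since $s\le\Lambda$, we have $\varepsilon\le pK/16$. The work done in the window is therefore at least $15pK/16$. Each tile accounts for at most $K$ of this work.

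We discard four families of tiles.

1. *Tiles with a large index.* Each index occurs in $t$ tiles, so there are fewer than $p/16$ of these.
2. *Tiles with $6n_in_j\le pK/(16t^2)$.* The total work on a tile is at most $6n_in_j$. These tiles account for at most $pK/16$ altogether.
3. *Tiles $(i,j)$ for which $X_{i,j,j}$ or $X_{i,i,j}$ starts in the window and has weight more than $\omega K$.* For fixed $i$, the tasks $X_{i,j,j}$ lie on one path, and so do the tasks $X_{i,i,j}$. Each of these $2t$ paths has fewer than $1/\omega=p/(16t)$ such tasks. There are thus fewer than $p/8$ of these tiles.
4. *Diagonal tiles whose POTRF starts before time $M-K$ and ends after it.* The POTRFs lie on one path, so there is at most one such tile. It accounts for at most $K\le pK/2$.

The discarded tiles account for at most $12pK/16$. Hence at least $3p/16$ other tiles receive work in the window. Let $(i,j)$ be one of them.

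As it is not in family 2, we have $n_in_j>\omega^2e^{-s}/(96\tau^2)$. This gives
$$x_i+x_j\le s+D. \tag{5}$$
The last task $X_{i,j,j}$ of the tile ends after time $M-K$. If $i>j$, its successor $X_{i,i,j}$ therefore starts in the window. If $i=j$, the same conclusion holds because the tile is not in family 4. As the tile is not in family 3, we get $n_i^2n_j\le\omega K=\omega^3e^{-s}$, that is,
$$2x_i+x_j\ge s. \tag{6}$$

If $x_i\le x_j$, then (5) and (6) give (i). If $X_{i,j,j}$ starts in the window, then also $x_i+2x_j\ge s$, and (i) holds again.

In the remaining case, $x_i>x_j$ and $X_{i,j,j}$ straddles time $M-K$. Then (5) and (6) give (ii). The tasks $X_{i,j,j}$ of row $i$ lie on one path, so this case occurs at most once in that row. ∎

For $\sigma\ge D$, define
$$F(\sigma)=\sum_{i:\ x_i\le3\sigma}\frac{x_i+D}{\sigma},$$
where the sum is restricted to indices that are not large.

**Claim 6.** If $D\le\sigma\le\Lambda/2$, then $F(\sigma)\ge\sqrt p/8$.

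*Proof.* Write $F=F(\sigma)$, and let $J$ be the set of indices with $\sigma/3\le x_i\le3\sigma$. Then $|J|\le3F$. We apply Claim 5 for each $s\in[\sigma,2\sigma]$.

A tile satisfying (ii) has its row index in $J$. Hence at most $|J|$ of the tiles given by Claim 5 fail (i).

A tile satisfying (i) has $\sigma/3\le x\le3\sigma$. It is therefore determined by an index of $J$ and an index of value $x'\le3\sigma$. For a given such pair, the values of $s$ satisfying (i) form an interval of length $x'+D$. Averaged over $s\in[\sigma,2\sigma]$, the number of tiles satisfying (i) is thus at most $|J|F$.

Since $|J|\le|J|^2$, we obtain
$$\frac{3p}{16}\le|J|F+|J|\le3F^2+9F^2=12F^2 .$$
This is the claim. ∎

Let $\rho=\lfloor\log(\Lambda/D)\rfloor$. If $\rho\ge1$, we sum Claim 6 over $\sigma=D,2D,\dots,2^{\rho-1}D$. A fixed index $i$ contributes only when $\sigma\ge x_i/3$. Its terms $x_i/\sigma$ add up to at most 6, and its terms $D/\sigma$ add up to at most 2. Therefore $\rho\sqrt p/8\le8t$, that is, $\rho\le64\tau$. This inequality is trivial if $\rho\le0$.

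It follows that $\Lambda\le2D\cdot2^{64\tau}$. Finally, $2D=4\ln(16\tau)\le24\tau\le2^{6\tau}$ for $\tau^2>1/2$. We have proved the following.

**Theorem 2 (Lower bound).** For any tiling with $t$ tile rows, every schedule on $p\ge2$ processing units, preemptive or not, has makespan at least
$$\frac{n^3}{p}\Big(1+\exp\big(-2^{\,70\,t/\sqrt p}\big)\Big).$$

## V. Analysis of the Tightness of the Bounds

We first compare Theorems 1 and 2. Let $t^*(n,p,\varepsilon)$ be the least number of tile rows in a tiling that admits a schedule of loss at most $\varepsilon$.

**Theorem 3.** There is an absolute constant $\Gamma$ such that, for all $p\ge2$, $0<\varepsilon\le1/4$ and $n\ge\Gamma\sqrt p\,\varepsilon^{-1/3}$,
$$t^*(n,p,\varepsilon)=\Theta\big(\sqrt p\,\log\log(1/\varepsilon)\big).$$

*Proof.* Theorem 2 gives $t^*\ge\frac1{70}\sqrt p\,\log\ln(1/\varepsilon)$.

For the upper bound, take $\Gamma\ge8$ such that the excess in Theorem 1 is at most $\Gamma\sqrt p$. Put
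$$\lambda=\max\Big(1,\Big\lfloor\frac{\varepsilon n}{\Gamma\sqrt p}\Big\rfloor\Big),\qquad n'=\lceil n/\lambda\rceil .$$
Since $n/\lambda\le2\Gamma\sqrt p/\varepsilon$, Theorem 1 applied to $n'$ uses $O(\sqrt p\log\log(1/\varepsilon))$ tile rows.

If $\lambda=1$, its loss is at most $\Gamma p^{3/2}/n^3\le\varepsilon$.

Otherwise, multiply all sizes by $\lambda$ and all times by $\lambda^3$. Then decrease one size by $\lambda n'-n<\lambda$. This gives a tiling of $n$, and the starting times remain valid because no weight has increased. The makespan is at most $(n+\lambda)^3/p+\Gamma\sqrt p\,\lambda^3$. The loss is therefore at most
$$7\frac\lambda n+\Gamma p^{3/2}\Big(\frac\lambda n\Big)^3\le\frac{7\varepsilon}{\Gamma}+\frac{\varepsilon}{\Gamma^2}\le\varepsilon .$$
This completes the proof. ∎

The condition on $n$ is necessary up to its constant. By Claim 1(b), no tiling has loss at most $\varepsilon$ when $\sqrt p\le n<\sqrt p\,(6\varepsilon)^{-1/3}$.

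Theorem 2 also shows that the number of tile rows in Theorem 1 has the best possible order when $n/\sqrt p$ is large. Indeed, an excess of $O(\sqrt p)$ is a loss of $O((\sqrt p/n)^3)$.

For comparison, equal tiles need $t=\Omega(\sqrt p\,\varepsilon^{-1/3})$. This follows from Claim 1(a) when $t\ge\sqrt p$. When $t<\sqrt p$, the critical path contains at least $t$ tasks of weight at least $(n/t)^3$, and the same proof with $m=\min(t,\lfloor\sqrt{p/2}\rfloor)$ gives a loss of at least $pm/(2t^3)\ge1/6$. Any monotone sequence of sizes needs $t=\Omega((p/\varepsilon)^{1/3})$, by Claim 1(c). The sizes must therefore both rise and fall to obtain more than polynomial decay.

So far, creating a task has been free. We now add a fixed overhead $\gamma$ to the weight of every task, and optimize over $t$ as well.

**Theorem 4.** Fix $p\ge2$ and an overhead $\gamma>0$ per task. As $n\to\infty$, the least makespan over all tilings and schedules is
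$$\frac{n^3}{p}+\Theta\big((\log\log n)^3\big),$$
with constants depending on $p$ and $\gamma$. For equal tiles, and more generally for monotone sizes, every makespan is at least
$$\frac{n^3}{p}+\sqrt{\frac{\gamma n^3}{12p}} .$$

*Proof.* The number of tasks lies between $t^3/6$ and $t^3$.

For the upper bound, keep the assignment and the order of the schedule of Theorem 1. The overheads increase its makespan by at most $\gamma t^3=O((\log\log n)^3)$.

For the lower bounds, the overheads alone force $M-n^3/p\ge\gamma t^3/(6p)$. A schedule with overheads is also valid without them, so our earlier bounds still apply.

If $M-n^3/p\ge n$, the first lower bound is clear. Otherwise the loss is less than $p/n^2$. Theorem 2 then gives $t=\Omega(\log\log n)$, as required.

For monotone sizes, Claim 1(c) also gives $M-n^3/p\ge n^3/(2t^3)$. The geometric mean of this bound and $\gamma t^3/(6p)$ is $\sqrt{\gamma n^3/(12p)}$. ∎

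## VI. Conclusion

In the model of [1], the relative loss of order $p^{3/2}/t^3$ is a consequence of using equal tiles. With the same task graph and graded sizes, the loss decays doubly exponentially in $t/\sqrt p$, down to the order allowed by $1$-by-$1$ tiles. Applying the final-window argument of [1] at all time scales shows that this rate is optimal, up to the constant in the upper exponent.

The construction establishes an order of magnitude and is not a practical tuning rule. Its constants are very large. It also uses the exact weights of Table I, including for tiles so small that lower-order terms would matter on a real machine.

We leave two questions open. The first is the leading constant in Theorem 3. The second is how many tile rows are needed when the weights are known only approximately, since the exact balancing of Claim 3 is then unavailable.

## References

[1] W. Quach and J. Langou, "A makespan lower bound for the scheduling of the tiled Cholesky factorization based on ALAP scheduling," arXiv:1510.05107, 2015.

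[2] O. Beaumont, J. Langou, W. Quach, and A. Shilova, "A makespan lower bound for the tiled Cholesky factorization based on ALAP schedule," in *Euro-Par*, 2020. Preprint hal-02487920.

[3] H. Bouwmeester, "Tiled algorithms for matrix computations on multicore architectures," Ph.D. thesis, University of Colorado Denver, arXiv:1303.3182.

[4] W. Wu, A. Bouteiller, G. Bosilca, M. Faverge, and J. Dongarra, "Hierarchical DAG scheduling for hybrid distributed systems," in *IPDPS*, 2015, pp. 156–165.

[5] A. Rey, F. D. Igual, and M. Prieto-Matías, "HeSP: a simulation framework for solving the task scheduling-partitioning problem on heterogeneous architectures," arXiv:1602.05510, 2016.

[6] C. D. Polychronopoulos and D. J. Kuck, "Guided self-scheduling: a practical scheduling scheme for parallel supercomputers," *IEEE Transactions on Computers*, vol. C-36, no. 12, pp. 1425–1439, 1987.

[7] H. Bast, "On scheduling parallel tasks at twilight," *Theory of Computing Systems*, vol. 33, pp. 489–563, 2000.

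[8] J. Kurzak, H. Ltaief, J. Dongarra, and R. M. Badia, "Scheduling dense linear algebra operations on multicore processors," *Concurrency and Computation: Practice and Experience*, vol. 22, no. 1, pp. 15–44, 2010.

[9] E. G. Coffman, Jr., M. R. Garey, and D. S. Johnson, "Bin packing with divisible item sizes," *Journal of Complexity*, vol. 3, no. 4, pp. 406–428, 1987.

[10] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, vol. 17, no. 2, pp. 416–429, 1969.
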